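# The Least Bias of Post-processing under Linear and Non-negativity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private counts are usually post-processed so that the published table is non-negative and satisfies public linear equations. The standard choice, Euclidean projection, is biased. How much of this bias could a better post-processing remove? This paper determines the least worst-case Euclidean bias, up to polylogarithmic factors, for every bounded system of constraints and every noise level. The lower bound covers all post-processing functions, whatever their variance. The answer is governed by one subspace, the largest along which the noise fits around some feasible table. A near-optimal operator keeps the noisy data along this subspace, estimates the remaining component, and projects. The same operator is near-minimax in mean squared error. If some feasible table has all its counts above the noise scale, every post-processing has a worst-case bias nearly as large as the entire error of the projection. Without this condition, the least bias can be polynomially smaller than both the minimax error and the bias of the projection.

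## 1 Introduction

A census table must satisfy requirements that are known before any data is collected. Counts are non-negative, counties add up to states, and certain totals are published exactly. The noise added for differential privacy [7] breaks these requirements, and agencies restore them by post-processing. This step costs no privacy, but it can move the expected value of the release away from the truth. Such errors are systematic, and they carry over to the decisions based on the table.

Zhu, Van Hentenryck, and Fioretto [21] studied this effect for the Euclidean projection of Laplace-noised data. They proved that the projection is unbiased under linear equations alone. With non-negativity constraints, they bounded its bias by a quantity that decays as the smallest true count grows. Their analysis concerns one operator, and it is informative only when no count is small. It leaves open whether the bias is a defect of the projection or a cost of feasibility itself.

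The question is difficult because bias constrains only the mean of the output. A post-processing may cancel its systematic errors with rare and very large corrections, so lower bounds on mean squared error say nothing about it.

This paper answers the question for all bounded systems $A\boldsymbol v=\boldsymbol b$, $\boldsymbol v\ge\boldsymbol 0$. Let $B^*$ be the least worst-case bias, in Euclidean norm, of a feasible post-processing. Let $\ell$ be logarithmic in the number of counts and in the diameter of the feasible region. The main result (Theorem 1) identifies a subspace $F$, defined from the constraints and the noise scale $\lambda$, such that

$$\ell^{-4}\big(\operatorname{Rep}(F)+\operatorname{Err}(F)\big)\;\lesssim\;B^*\;\le\;\operatorname{Rep}(F)+2\operatorname{Err}(F).$$

Here $\operatorname{Rep}(F)$ is the worst expected distance to feasibility when noise is added only along $F$, and $\operatorname{Err}(F)$ is the ordinary minimax error for the component orthogonal to $F$. Neither term involves any cancellation of errors.

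The analysis has three further consequences. One operator is near-optimal for bias and for mean squared error at once (Theorem 2). For census hierarchies, at every population size, the least bias nearly equals the minimax error (Theorem 3). Finally, if a $d$-dimensional feasible region contains one table with all counts at least $\lambda$, then $B^*$ is $\lambda\sqrt d$ up to logarithms, whatever the matrix $A$ (Theorem 4). The projection is then near-optimal.

## 2 Related Work

The closest works are [21] and its sequel [22], which bounds the disparities in bias caused by projection onto a simplex. McGlinchey and Mason [13] considered all non-negative post-processings of a single Laplace-noised query. They proved that the worst-case bias is bounded away from zero. They asked for a quantitative characterization, and for the relation to the constrained setting of [21]. Qualitative obstructions to unbiased constrained estimation appear in [18].

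For histograms, Abowd et al. [1] showed that non-negativity forces a logarithmic loss in per-query error. The lower bounds for private sampling in [17] can be read as bias bounds on the simplex. These results do not cover general constraints. Unbiased post-processing is available when feasibility is not required [10]. The recent BlueDown algorithm [8] computes an unbiased estimate first, and gives up unbiasedness when it imposes the inequalities.

In statistics, Derumigny and Schmidt-Hieber [5] bound the variance of estimators with small bias. Their estimators may leave the parameter set, so in the present model the raw noisy data would qualify as unbiased. Neykov [14] characterized the minimax squared error under convex constraints and Gaussian noise. Zhang [20] and Chatterjee [4] showed that projection can miss it.

The proofs borrow several tools. Lemma 3(a) is the argument behind the level-one inequality [15]. Lemma 7 follows the hardest-subproblem method of Donoho, Liu, and MacGibbon [6]. Lemma 8 combines a Shearer-type entropy inequality with a decomposition of Laplace noise used for gradual release in [12].

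## 3 Preliminaries: Differential Privacy

**Definition 1 (Differential Privacy [7]).** A mechanism $\mathcal M$ is $\epsilon$-differentially private if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]$ for all events $O$ and all data sets $D,D'$ that differ in one record.

The distribution $\mathrm{Lap}(\lambda)$ has density $e^{-|t|/\lambda}/(2\lambda)$ and characteristic function $1/(1+\lambda^2t^2)$. Adding independent $\mathrm{Lap}(\lambda)$ noise to each coordinate of a query with $l_1$-sensitivity $\epsilon\lambda$ is $\epsilon$-differentially private. Any data-independent processing of the result keeps this guarantee [7].

The following lemma turns one accurate Laplace measurement into several independent, less accurate ones.

**Lemma 1.** *Let $r\in\mathbb N$, $\sigma>0$, and $\eta_0\sim\mathrm{Lap}(\sigma/r)$. There is a random vector $\boldsymbol\zeta\in\mathbb R^r$, independent of $\eta_0$, such that $\eta_0+\zeta_1,\dots,\eta_0+\zeta_r$ are i.i.d. $\mathrm{Lap}(\sigma)$.*

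*Proof.* Assume $\sigma=1$. Let $\xi_1,\dots,\xi_r$ be i.i.d. $\mathrm{Lap}(1)$ and let $d_j=\xi_j-\xi_1$. Given $\boldsymbol d$, the variable $\xi_1$ has density $f=e^{-U}$, where $U(t)=\sum_j|t+d_j|+\text{const}$. The function $U$ is convex and $|U'|\le r$. Hence, in the sense of distributions,

$$\nu:=f-f''/r^2=\big(1-(U')^2/r^2\big)f+fU''/r^2$$

is a non-negative measure. Its Fourier transform is $(1+t^2/r^2)\hat f(t)$. So $\nu$ is a probability measure whose convolution with $\mathrm{Lap}(1/r)$ is $f$. Draw $\boldsymbol d$, then draw $\zeta_1\sim\nu$, and set $\zeta_j=\zeta_1+d_j$. ∎

## 4 Settings and Goal

The model is that of [21]. The true table $\boldsymbol x$ is a real vector in the public feasible region

$$\mathcal K=\{\boldsymbol v\in\mathbb R^n\mid A\boldsymbol v=\boldsymbol b,\ \boldsymbol v\ge\boldsymbol 0\},$$

which has Euclidean diameter $0<\Delta<\infty$. The noisy data is $\tilde{\boldsymbol x}=\boldsymbol x+\boldsymbol\eta$, with $\boldsymbol\eta\sim\mathrm{Lap}(\lambda)^n$.

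A *post-processing* is a measurable map $g:\mathbb R^n\to\mathcal K$. Its worst-case bias and error are

$$B(g)=\sup_{\boldsymbol x\in\mathcal K}\big\|\mathbb E\,g(\tilde{\boldsymbol x})-\boldsymbol x\big\|,\qquad R(g)=\sup_{\boldsymbol x\in\mathcal K}\big(\mathbb E\|g(\tilde{\boldsymbol x})-\boldsymbol x\|^2\big)^{1/2}.$$

Their infima over $g$ are $B^*\le R^*$. Randomized maps are covered too: averaging over their internal randomness preserves feasibility and bias, and does not increase the error. The goal is to determine $B^*$.

Throughout, $\|\cdot\|$ is the Euclidean norm. For a matrix $J$, $J_i$ is its $i$-th row, and $\|J\|_{\rm op}$ and $\|J\|_{\rm HS}$ are its operator and Hilbert–Schmidt norms. A *contraction* is a matrix of operator norm at most one. The orthogonal projector onto a subspace $E$ is $P_E$, and $V=\ker A$. The vector $\boldsymbol Z$ is standard Gaussian. The symbol $\lesssim$ hides absolute constants only. Finally,

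$$\ell=\log(2+n+\Delta/\lambda),\qquad L=12\sqrt\ell.$$

### Projection and Split Operators

Let $\Pi$ denote the Euclidean projection onto $\mathcal K$, which is program $(P_+)$ of [21]. Given a subspace $E\subseteq V$ and an estimator $q:\mathbb R^n\to E^\perp$, the associated *split operator* is

$$g_{E,q}(\tilde{\boldsymbol x})=\Pi\big(P_E\tilde{\boldsymbol x}+q(\tilde{\boldsymbol x})\big).$$

The projection $\Pi$ is the case $E=V$, with $q$ equal to the public constant $P_{V^\perp}\boldsymbol x$. Write $e(q)=\sup_{\boldsymbol x\in\mathcal K}(\mathbb E\|q(\tilde{\boldsymbol x})-P_{E^\perp}\boldsymbol x\|^2)^{1/2}$. The *repair cost* and the *estimation error* of $E$ are

$$\operatorname{Rep}(E)=\sup_{\boldsymbol x\in\mathcal K}\mathbb E\operatorname{dist}(\boldsymbol x+P_E\boldsymbol\eta,\mathcal K),\qquad\operatorname{Err}(E)=\inf_q e(q).$$

**Definition 2 (Free subspace).** A subspace $E\subseteq V$ is *free* if some $\boldsymbol c\in\mathcal K$ satisfies $\lambda\|(P_E)_i\|\le2Lc_i$ for all $i$.

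In words, the noise along $E$ is at most a logarithmic factor larger than the counts of some feasible table. The zero subspace is free. From now on, $F$ is any free subspace of largest dimension, $\boldsymbol c^F$ is a table that witnesses this, $k=\dim F$, and $Q=P_{F^\perp}$.

All proofs rescale to $\lambda=1$.

## 5 Analysis of Bias in Post-Processing

### 5.1 Bias of Split Operators

**Lemma 2.** *Every split operator satisfies*

$$B(g_{E,q})\le\operatorname{Rep}(E)+2e(q),\qquad R(g_{E,q})^2\le2\lambda^2\dim E+e(q)^2.$$

*Proof.* Let $\boldsymbol w=q(\tilde{\boldsymbol x})-P_{E^\perp}\boldsymbol x$. The point being projected is $\boldsymbol y=\boldsymbol x+P_E\boldsymbol\eta+\boldsymbol w$. It satisfies $\|\mathbb E\boldsymbol y-\boldsymbol x\|\le e(q)$ and $\mathbb E\|\Pi(\boldsymbol y)-\boldsymbol y\|\le\operatorname{Rep}(E)+e(q)$, which gives the first bound. The second follows from $\|\Pi(\boldsymbol y)-\boldsymbol x\|^2\le\|\boldsymbol y-\boldsymbol x\|^2=\|P_E\boldsymbol\eta\|^2+\|\boldsymbol w\|^2$. ∎

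### 5.2 The Mean of an Arbitrary Post-Processing

The rest of this section proves the converse for $E=F$. Fix any post-processing $g$, take $\lambda=1$, and set

$$\rho=\frac1{2L^2},\qquad\tau=ne^{-L^2/2},\qquad\kappa=3\sqrt n\,\Delta\,\tau^{1/4}.$$

The number $\kappa$ will absorb all rare events. Since $\tau\le(2+n+\Delta)^{-71}$,

$$\tau\Delta\le\sqrt\tau\,\Delta\le\kappa\le\frac{\min(\Delta,1)}{100L^2}.\tag{1}$$

Let $u_i=\max_{\boldsymbol v\in\mathcal K}v_i$. Averaging $n$ maximizers gives a table $\boldsymbol z\in\mathcal K$ with $z_i\ge u_i/n$ for all $i$. Define

$$\bar g=(1-\tau)g+\tau\boldsymbol z,\qquad m(\boldsymbol y)=\mathbb E\,\bar g(\boldsymbol y+\boldsymbol\eta),\qquad\beta=\sup_{\boldsymbol x\in\mathcal K}\|m(\boldsymbol x)-\boldsymbol x\|.$$

Both $\bar g$ and $m$ map $\mathbb R^n$ to $\mathcal K$, and their $i$-th coordinates lie in $[\tau u_i/n,u_i]$. Therefore

$$\bar g_i(\boldsymbol w)\le e^{L^2/2}\,m_i(\boldsymbol y)\qquad\text{for all }\boldsymbol w,\boldsymbol y\in\mathbb R^n.\tag{2}$$

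**Lemma 3.** *(a) The map $m$ is continuously differentiable, and $\|\nabla m_i\|\le Lm_i$ for all $i$. (b) $\tfrac14\min(\Delta,1/L)\le\beta\le2B(g)$, and $\kappa\le\beta/25$.*

*Proof.* (a) Differentiating the Laplace density gives $\nabla m_i(\boldsymbol y)=\mathbb E[\bar g_i(\boldsymbol y+\boldsymbol\eta)\operatorname{sign}\boldsymbol\eta]$, which is continuous in $\boldsymbol y$. The claim is trivial if $u_i=0$. Otherwise, let $\boldsymbol\theta$ be a unit vector. Jensen's inequality under the density $\bar g_i(\boldsymbol y+\boldsymbol\eta)/m_i(\boldsymbol y)$, together with (2), gives

$$\exp\Big(\frac{L\langle\boldsymbol\theta,\nabla m_i\rangle}{m_i}\Big)\le e^{L^2/2}\,\mathbb E\,e^{L\langle\boldsymbol\theta,\operatorname{sign}\boldsymbol\eta\rangle}\le e^{L^2}.$$

(b) Let $\boldsymbol x$ and $\boldsymbol x+\Delta\boldsymbol\theta$ be the endpoints of a diameter of $\mathcal K$. Then $\langle\boldsymbol\theta,\boldsymbol v-\boldsymbol x\rangle\ge0$ on $\mathcal K$. Put $t=\min(\Delta,1/L)$. By (a), $m(\boldsymbol x+t\boldsymbol\theta)\le e\,m(\boldsymbol x)$ coordinatewise, so $(e\,m(\boldsymbol x)-m(\boldsymbol x+t\boldsymbol\theta))/(e-1)$ belongs to $\mathcal K$. Hence

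$$0\le e\langle\boldsymbol\theta,m(\boldsymbol x)-\boldsymbol x\rangle-\langle\boldsymbol\theta,m(\boldsymbol x+t\boldsymbol\theta)-\boldsymbol x\rangle\le e\beta-(t-\beta),$$

and $\beta\ge t/4$. The other claims follow from (1) and $\beta\le B(g)+\tau\Delta$. ∎

The map $m$ is probed with Gaussian perturbations that stay feasible.

**Definition 3 (Fit).** An $n\times n$ matrix $J$ *fits at* $\boldsymbol c\in\mathcal K$ if $AJ=0$ and $\|J_i\|\le c_i/L$ for all $i$. It *fits* if it fits at some table.

A subspace $E\subseteq V$ is free exactly when $\rho P_E$ fits. If $J$ fits at $\boldsymbol c$, so does $JW$ for every contraction $W$.

Suppose that $J$ fits at $\boldsymbol c$. Then $\boldsymbol c+J\boldsymbol\theta\in\mathcal K$ for all unit vectors $\boldsymbol\theta$, so $\|J\|_{\rm op}\le\Delta$ and $(\mathbb E\|J\boldsymbol Z\|^4)^{1/4}\le2\sqrt n\Delta$. A union bound gives $\Pr(\boldsymbol c+J\boldsymbol Z\notin\mathcal K)\le\tau$. By the Cauchy–Schwarz inequality,

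$$\mathbb E\big[(\Delta+\|J\boldsymbol Z\|)^2\,\mathbb 1\{\boldsymbol c+J\boldsymbol Z\notin\mathcal K\}\big]\le\kappa^2.\tag{3}$$

**Lemma 4.** *If $J$ fits at $\boldsymbol c$, there are a table $\boldsymbol c'\in\mathcal K$ and a matrix $M$ such that*

$$AM=0,\qquad\|M_i\|\le Lc'_i\ \text{ for all }i,\qquad\|\boldsymbol c'-\boldsymbol c\|\le2\beta,\qquad\|MJ-J\|_{\rm HS}\le2\beta.$$

*Proof.* Let $\boldsymbol X=\boldsymbol c+J\boldsymbol Z$ and $\boldsymbol c'=\mathbb E\,m(\boldsymbol X)$. Let $M$ be the expected Jacobian of $m$ at $\boldsymbol X$. The first claim holds because $Am\equiv\boldsymbol b$, and the second follows from Lemma 3(a).

Let $\boldsymbol w=m(\boldsymbol X)-\boldsymbol X$. Then $\mathbb E\boldsymbol w=\boldsymbol c'-\boldsymbol c$, and Gaussian integration by parts gives $\mathbb E[\boldsymbol w\boldsymbol Z^\top]=MJ-J$. The variables $1,Z_1,\dots,Z_n$ are orthonormal. Bessel's inequality and (3) thus yield

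$$\|\boldsymbol c'-\boldsymbol c\|^2+\|MJ-J\|_{\rm HS}^2\le\mathbb E\|\boldsymbol w\|^2\le\beta^2+\kappa^2\le4\beta^2.\qquad∎$$

### 5.3 Noise along the Free Subspace

The next lemma shows that, if the bias is small, noise that fits at *one* table is nearly harmless at *every* table.

**Lemma 5.** *If $J$ fits and $\|J\|_{\rm op}\le\rho$, then every $\boldsymbol x\in\mathcal K$ satisfies*

$$\big(\mathbb E\operatorname{dist}(\boldsymbol x+J\boldsymbol Z,\mathcal K)^2\big)^{1/2}\lesssim L^2\beta.$$

*Proof.* Let $J$ fit at $\boldsymbol c$, and take $\boldsymbol c'$ and $M$ from Lemma 4. Obtain $J^+$ from $MJ$ by replacing each singular value $s$ with $\min(s,\rho)$. This is the Hilbert–Schmidt projection onto the operator-norm ball of radius $\rho$, which contains $J$. Hence $\|J^+-J\|_{\rm HS}\le2\beta$.

Moreover, $J^+=MJW$ for a contraction $W$, so $\|J^+_i\|\le L\rho c'_i=c'_i/(2L)$. The matrix $J^+$ thus needs only half of the counts in $\boldsymbol c'$. Since $\boldsymbol x\ge\boldsymbol 0$, it fits at $\boldsymbol c^+=(\boldsymbol c'+\boldsymbol x)/2$, and

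$$\|\boldsymbol c^+-\boldsymbol x\|\le\tfrac12\|\boldsymbol c-\boldsymbol x\|+\beta.$$

Repeat this step $T=\lceil\log_2(\Delta/\beta)\rceil$ times. By Lemma 3(b), $T\lesssim L^2$. The result is a matrix $J^\circ$ that fits at a table $\boldsymbol c^\circ$, with $\|\boldsymbol c^\circ-\boldsymbol x\|\le3\beta$ and $\|J^\circ-J\|_{\rm HS}\le2T\beta$. Now

$$\operatorname{dist}(\boldsymbol x+J\boldsymbol Z,\mathcal K)\le\|\boldsymbol x-\boldsymbol c^\circ\|+\|(J-J^\circ)\boldsymbol Z\|+\operatorname{dist}(\boldsymbol c^\circ+J^\circ\boldsymbol Z,\mathcal K).$$

By (3), the root mean square of the right-hand side is at most $3\beta+2T\beta+\kappa$. ∎

**Corollary 1.** $\operatorname{Rep}(F)\lesssim L^8\beta$.

*Proof.* For a random vector $\boldsymbol\xi$, write $D(\boldsymbol\xi)=\sup_{\boldsymbol x\in\mathcal K}\mathbb E\operatorname{dist}(\boldsymbol x+\boldsymbol\xi,\mathcal K)$. This quantity is subadditive over independent summands, because

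$$\operatorname{dist}(\boldsymbol x+\boldsymbol\xi+\boldsymbol\xi',\mathcal K)\le\operatorname{dist}(\boldsymbol x+\boldsymbol\xi,\mathcal K)+\operatorname{dist}(\Pi(\boldsymbol x+\boldsymbol\xi)+\boldsymbol\xi',\mathcal K).$$

Lemma 5, applied to $\rho P_F$, then gives $D(\sqrt j\,\rho P_F\boldsymbol Z)\lesssim jL^2\beta$ for every integer $j\ge1$.

Represent the noise as $\eta_i=\sqrt{2T_i}\,Z_i$, with independent standard exponential variables $T_i$. Condition on these variables and set $j=\lceil2\max_iT_i/\rho^2\rceil$. Adding an independent centered Gaussian vector turns $\boldsymbol\eta$ into a copy of $\sqrt j\,\rho\boldsymbol Z$. The distance to $\mathcal K$ is convex, so this addition cannot decrease its expectation. Hence $\operatorname{Rep}(F)\lesssim\mathbb E[j]\,L^2\beta$, and $\mathbb E[j]\le1+2(1+\log n)/\rho^2\lesssim L^6$. ∎

### 5.4 Estimation off the Free Subspace

It remains to estimate $Q\boldsymbol x$ with a total error, variance included, that is comparable to the bias of $g$. The first step uses the maximality of $F$.

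**Lemma 6.** *If $J$ fits and $\|J\|_{\rm op}\le\rho$, then $\|QJ\|_{\rm HS}\le12L\beta$.*

*Proof.* Let $J$ fit at $\boldsymbol c$. Suppose that the $j$-th largest singular value $s$ of $QJ$ is positive, and note that $s\le\rho$. Let $E\subseteq V\cap F^\perp$ be spanned by the top $j$ left singular vectors of $QJ$. Then $sP_E=(J-P_FJ)W$ for a contraction $W$. So row $i$ of $sP_E$ has norm at most $(c_i+c_i^F)/L$.

Put $P=P_F+P_E$. It follows that $(s/3)P$ fits at $(\boldsymbol c+2\boldsymbol c^F)/3$. Lemma 4 provides $\boldsymbol c'$ and $M$ with $\|MP-P\|_{\rm HS}\le6\beta/s$.

Let $E'\subseteq V$ be spanned by the left singular vectors of $M$ whose singular values are at least $1/2$. Then $P_{E'}=MW'$ with $\|W'\|_{\rm op}\le2$, so $\|(P_{E'})_i\|\le2Lc'_i$. Thus $E'$ is free, and $\dim E'\le k$. Consequently $M$, and hence $MP$, has at most $k$ singular values that are at least $1/2$.

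On the other hand, $P$ has $k+j$ singular values equal to one. By Mirsky's inequality [11], the ordered singular values of two matrices differ in $l_2$ by at most the Hilbert–Schmidt distance between the matrices. Therefore $j/4\le36\beta^2/s^2$, that is, $s^2\le144\beta^2/j$. Sum over $j\le n$ and use $1+\log n\le L^2$. ∎

The second step gives a linear estimator for tables whose counts are bounded by those of a known table.

**Lemma 7.** *For every $\boldsymbol c\in\mathcal K$, there is a contraction $H$ with $\rho\|H\|_{\rm HS}\le12L\beta$ such that*

$$\|(Q-H)\boldsymbol h\|\le12L^2\beta\qquad\text{whenever }\boldsymbol h\in V\text{ and }|h_i|\le c_i\text{ for all }i.$$

*Proof.* Let $\Sigma$ range over the positive semidefinite matrices with $A\Sigma=0$ and $\Sigma_{ii}\le c_i^2/L^2$ for all $i$. Let $H$ range over the contractions. Both sets are convex and compact. The function

$$\varphi(H,\Sigma)=\rho^2\|H\|_{\rm HS}^2+\operatorname{tr}\big((Q-H)\Sigma(Q-H)^\top\big)$$

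is convex in $H$ and affine in $\Sigma$.

Given $\Sigma$, let $S$ project onto its eigenspaces with eigenvalue above $\rho^2$. Let $J$ be $\Sigma^{1/2}$ with its eigenvalues capped at $\rho$. Then $J$ fits at $\boldsymbol c$, and Lemma 6 gives $\varphi(QS,\Sigma)=\|QJ\|_{\rm HS}^2\le(12L\beta)^2$. By the minimax theorem, a single $H$ attains this bound for all $\Sigma$. Take $\Sigma=\boldsymbol h\boldsymbol h^\top/L^2$. ∎

Small counts of $\boldsymbol x$ cannot be learned to within a constant factor, so Lemma 7 does not apply to $\boldsymbol x$ directly. The third step shows that the counts of the nearby table $m(\boldsymbol x)$ can be learned to within a constant factor, however small they are.

**Lemma 8.** *Let $\sigma=1/(64L^2)$. There is a map $G:\mathbb R^n\to\mathcal K$ such that, for all $\boldsymbol x$ and $i$,*

$$\Pr\big(\tfrac12m_i(\boldsymbol x)\le G_i(\boldsymbol x+\sigma\boldsymbol\eta)\le2m_i(\boldsymbol x)\big)\ge\tfrac34.$$

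*Proof.* Let $\boldsymbol\zeta$ be independent of $\boldsymbol\eta$. Its coordinates are independent, equal to $0$ with probability $\sigma^2$, and drawn from $\mathrm{Lap}(1)$ otherwise. Comparing characteristic functions shows that $\boldsymbol\omega=\sigma\boldsymbol\eta+\boldsymbol\zeta$ has law $\mathrm{Lap}(1)^n$. Set $G(\boldsymbol y)=\mathbb E\,\bar g(\boldsymbol y+\boldsymbol\zeta)$.

Fix $\boldsymbol x$ and $i$, and assume $u_i>0$, since the claim is otherwise trivial. Let $\mu$ be the law of $(\boldsymbol\eta,\boldsymbol\omega)$. Let $\mu'$ have density $\bar g_i(\boldsymbol x+\boldsymbol\omega)/m_i(\boldsymbol x)$ with respect to $\mu$. Subscripts denote marginals. The density of $\mu'_{\boldsymbol\eta}$ with respect to $\mu_{\boldsymbol\eta}$ is

$$f(\boldsymbol\eta)=G_i(\boldsymbol x+\sigma\boldsymbol\eta)/m_i(\boldsymbol x).$$

By (2), $\mathrm{KL}(\mu'_{\boldsymbol\omega}\|\mu_{\boldsymbol\omega})\le L^2/2$.

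The conditional law of $\boldsymbol\eta$ given $\boldsymbol\omega$ is the same under $\mu$ and $\mu'$, and it is a product over the coordinates. Let $p$ be the $\mathrm{Lap}(1)$ density. Under $\mu$, the law of $(\eta_j,\omega_j)$ at $(a,w)$ dominates the density

$$(1-\sigma^2)\,p(a)\,p(w-\sigma a)\ \ge\ p(w)\cdot(1-\sigma^2)\,p(a)e^{-\sigma|a|}.$$

The factor multiplying $p(w)$ has integral $1-\sigma$ in $a$. So, with probability $1-\sigma$, the coordinate $\eta_j$ can be generated without looking at $\omega_j$. Hence $\boldsymbol\eta$ arises from $(S,\boldsymbol\omega_S)$ through a fixed Markov kernel, where the set $S$ is independent of $\boldsymbol\omega$ and contains each index independently with probability $\sigma$.

Let $a_j=\mathbb E_{\mu'}\mathrm{KL}\big(\mu'(\omega_j\mid\omega_1,\dots,\omega_{j-1})\,\|\,p\big)$. By the chain rule, $\sum_ja_j\le L^2/2$. By the chain rule and convexity, $\mathrm{KL}(\mu'_{\boldsymbol\omega_S}\|\mu_{\boldsymbol\omega_S})\le\sum_{j\in S}a_j$ for each fixed $S$. Data processing now gives

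$$\mathrm{KL}(\mu'_{\boldsymbol\eta}\|\mu_{\boldsymbol\eta})\le\sigma L^2/2.$$

Pinsker's inequality yields $\mathbb E|f-1|\le L\sqrt\sigma=1/8$. Therefore $\Pr(|f-1|>1/2)\le1/4$. ∎

**Lemma 9.** $\operatorname{Err}(F)\lesssim L^6\beta$.

*Proof.* Let $r$ be the least odd integer with $r\ge4L^2$. Suppose first that $r+1$ independent measurements $\boldsymbol y^j=\boldsymbol x+\sigma\boldsymbol\eta^j$ are available. Let $\hat{\boldsymbol c}$ be the coordinatewise median of $G(\boldsymbol y^1),\dots,G(\boldsymbol y^r)$. By Lemma 8 and Hoeffding's inequality, the event

$$\tfrac12m(\boldsymbol x)\le\hat{\boldsymbol c}\le2m(\boldsymbol x)\tag{4}$$

fails with probability at most $ne^{-r/8}\le\tau$.

Fix a finite, ordered $1/(2L)$-net of $\mathcal K$. Let $\boldsymbol x'$ be its first point with $\hat{\boldsymbol c}\le4m(\boldsymbol x')$, or any fixed point of the net if there is none. Under (4) such a point exists, because the net point nearest to $\boldsymbol x$ qualifies by Lemma 3(a). Take $H$ from Lemma 7 with $\boldsymbol c=m(\boldsymbol x')$, and set

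$$\boldsymbol q_0=Q\boldsymbol x'+H(\boldsymbol y^{r+1}-\boldsymbol x'),\qquad\text{so that}\qquad\boldsymbol q_0-Q\boldsymbol x=\sigma H\boldsymbol\eta^{r+1}-(Q-H)(\boldsymbol x-\boldsymbol x').$$

Condition on the first $r$ measurements, and assume (4). Then $m(\boldsymbol x)\le8m(\boldsymbol x')$, so $\boldsymbol h=m(\boldsymbol x)-m(\boldsymbol x')\in V$ satisfies $|h_i|\le7m_i(\boldsymbol x')$. Also $\|\boldsymbol x-\boldsymbol x'-\boldsymbol h\|\le2\beta$. Lemma 7 gives

$$\|(Q-H)(\boldsymbol x-\boldsymbol x')\|\le84L^2\beta+4\beta.$$

Since $\sigma\le\rho$, it also gives $\mathbb E\|\sigma H\boldsymbol\eta^{r+1}\|^2\le2(12L\beta)^2$.

Project $\boldsymbol q_0$ onto the convex set $Q\mathcal K$. This does not increase the error, and it caps the error at $\Delta$ when (4) fails. By (1) and Lemma 3(b), the root mean squared error is $\lesssim L^2\beta$.

By Lemma 1, all $r+1$ measurements can be generated from a single one with noise scale $\alpha=\sigma/(r+1)\gtrsim L^{-4}$. To obtain it, fix $\boldsymbol x_0\in\mathcal K$ and form

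$$\boldsymbol x_0+\alpha(\tilde{\boldsymbol x}-\boldsymbol x_0)=\boldsymbol x_\alpha+\alpha\boldsymbol\eta,\qquad\text{where }\boldsymbol x_\alpha=\boldsymbol x_0+\alpha(\boldsymbol x-\boldsymbol x_0)\in\mathcal K.$$

Estimate $Q\boldsymbol x_\alpha$ as above, and use $Q\boldsymbol x=Q\boldsymbol x_0+(Q\boldsymbol x_\alpha-Q\boldsymbol x_0)/\alpha$. The error is $\lesssim L^2\beta/\alpha\lesssim L^6\beta$. Averaging over the internal randomness gives a deterministic estimator with no larger error. ∎

These lemmas combine into the main result.

**Theorem 1.** *For every bounded feasible region, every noise scale, and every free subspace $F$ of largest dimension,*

$$B^*\le\operatorname{Rep}(F)+2\operatorname{Err}(F),\qquad\operatorname{Rep}(F)\lesssim\ell^4B^*,\qquad\operatorname{Err}(F)\lesssim\ell^3B^*.$$

*Proof.* The first inequality follows from Lemma 2. The subspace $F$ does not depend on $g$, and $\beta\le2B(g)$. The other two inequalities therefore follow from Corollary 1 and Lemma 9 by taking the infimum over $g$. ∎

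Up to logarithms, there are thus only two ways to keep the bias small. A component of the data can be left untouched, when its noise rarely needs much repair. Or it can be estimated so well that its whole error is small. Rare large corrections, or any other way of cancelling errors, gain at most a polylogarithmic factor.

## 6 Analysis of Variance in Post-Processing

An operator designed for low bias might be expected to pay for it in variance. The next theorem shows that the worst-case mean squared error need not suffer.

**Theorem 2.** *Let $g^*=g_{F,q}$, where $e(q)\le\operatorname{Err}(F)+B^*$. Then*

$$B(g^*)\lesssim\ell^4B^*\qquad\text{and}\qquad R(g^*)\lesssim\ell^3R^*.$$

*Proof.* Such a $q$ exists because $B^*>0$ by Lemma 3(b). Lemma 2 and Theorem 1 give the first bound, and also

$$R(g^*)\lesssim\sqrt k+\ell^3B^*.\tag{5}$$

Since $B^*\le R^*$, it suffices to show that $\sqrt k\lesssim\ell R^*$ when $k\ge1$.

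Let the columns of $U$ be an orthonormal basis of $F$. Let $\boldsymbol X=\boldsymbol c^F+U\boldsymbol\theta$, with $\boldsymbol\theta\sim N(\boldsymbol 0,\rho^2I_k)$. The observation $\boldsymbol X+\boldsymbol\eta$ has Fisher information $1$ for each $\theta_j$, and the prior has Fisher information $\rho^{-2}$. By the van Trees inequality [9], every estimator of $\theta_j$ has mean squared error at least $1/(1+\rho^{-2})\ge\rho^2/2$. For any post-processing $g$, inequality (3) with $J=\rho P_F$ then gives

$$\rho\sqrt{k/2}\le\big(\mathbb E\|g(\boldsymbol X+\boldsymbol\eta)-\boldsymbol X\|^2\big)^{1/2}\le R(g)+\kappa.$$

By (1), $\kappa\le\rho/50$, and the claim follows. ∎

When the constraints admit a sparse table, bias accounts for nearly all of the minimax error.

**Theorem 3.** *If some feasible table has at most $s$ nonzero counts, then*

$$B^*\le R^*\lesssim\lambda\sqrt s+\ell^3B^*.$$

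*Proof.* Let $\boldsymbol x$ be that table and let $\boldsymbol\xi=\rho P_F\boldsymbol Z$. Feasible tables are non-negative, so

$$\mathbb E\operatorname{dist}(\boldsymbol x+\boldsymbol\xi,\mathcal K)^2\ge\sum_{i:\,x_i=0}\mathbb E\min(\xi_i,0)^2=\frac{\rho^2}2\sum_{i:\,x_i=0}(P_F)_{ii}\ge\frac{\rho^2(k-s)}2.$$

Lemma 5 gives $\sqrt k\lesssim\sqrt s+\ell^2B^*$. Substitute this into (5). ∎

Consider a census hierarchy with $h$ levels and a public national total. Placing everyone in a single leaf gives a feasible table with $s\le h$. Apart from an additive term $\lambda\sqrt h$, the least bias is therefore within a polylogarithmic factor of the minimax error, whether the population is sparse or dense.

## 7 Analysis of Optimality of Projections

This section evaluates $B^*$ when the constraints allow all counts to be large. It relies on a geometric lemma. For $\boldsymbol x\in\mathcal K$, let

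$$N_{\boldsymbol x}=\{\boldsymbol u\in V\mid\langle\boldsymbol u,\boldsymbol v-\boldsymbol x\rangle\le0\ \text{for all }\boldsymbol v\in\mathcal K\}.$$

This normal cone is generated by the vectors $-P_V\boldsymbol e_i$ with $x_i=0$, where $\boldsymbol e_i$ is the $i$-th standard basis vector. Let $T_{\boldsymbol x}$ be its intersection with the unit ball. The Gaussian width of a bounded set $T$ is $w(T)=\mathbb E\sup_{\boldsymbol u\in T}\langle\boldsymbol u,\boldsymbol Z\rangle$.

The proof uses the $M^*$ bound [16; 19, Section 9.4], applied to $T-T$. It states that, for each $j\ge1$, there is a linear map $\Gamma$ into $\mathbb R^j$ such that $\|\boldsymbol u-\boldsymbol u'\|\le Cw(T)/\sqrt j$ whenever $\boldsymbol u,\boldsymbol u'\in T$ and $\Gamma\boldsymbol u=\Gamma\boldsymbol u'$. Here $C$ is an absolute constant.

**Lemma 10.** *With $d=\dim V$, some $\boldsymbol x\in\mathcal K$ has $w(T_{\boldsymbol x})\gtrsim\sqrt{d/\log n}$.*

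*Proof.* Let $w=\max_{\boldsymbol x}w(T_{\boldsymbol x})$. Since $\mathcal K$ is bounded, its normal cones cover $V$. One of them contains a unit vector, so $w\ge1/\sqrt{2\pi}$. Put $j=\lceil16C^2w^2\rceil$, so that $j\lesssim w^2$.

Let $\boldsymbol\theta\in V$ be a unit vector, say in $N_{\boldsymbol x}$, and take $\Gamma$ for $T_{\boldsymbol x}$. Apply Carathéodory's theorem to the cone $\Gamma N_{\boldsymbol x}\subseteq\mathbb R^j$. It gives a non-negative combination $\boldsymbol\theta'$ of at most $j$ generators with $\Gamma\boldsymbol\theta'=\Gamma\boldsymbol\theta$. With $t=\max(1,\|\boldsymbol\theta'\|)$, both $\boldsymbol\theta/t$ and $\boldsymbol\theta'/t$ lie in $T_{\boldsymbol x}$, so $\|\boldsymbol\theta-\boldsymbol\theta'\|\le t/4$. This forces $t\le4/3$, and hence $\|\boldsymbol\theta-\boldsymbol\theta'\|\le1/3$.

Thus every unit vector of $V$ is within $1/3$ of a subspace $E$ spanned by at most $j$ of the vectors $P_V\boldsymbol e_i$. There are at most $n^j$ such nonzero subspaces. By Gaussian concentration,

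$$\sqrt d\lesssim\mathbb E\|P_V\boldsymbol Z\|\lesssim\mathbb E\max_E\|P_E\boldsymbol Z\|\le\sqrt j+\sqrt{2j\log n}.$$

Since $0<\Delta<\infty$ forces $n\ge2$, the claim follows. ∎

**Theorem 4.** *Suppose that some feasible table has all its counts at least $\lambda$, and let $d=n-\operatorname{rank}A$. Then*

$$\frac{\lambda\sqrt d}{\ell^{5/2}}\;\lesssim\;B^*\;\le\;B(\Pi)\;\le\;R(\Pi)\;\le\;\lambda\sqrt{2d}.$$

*Proof.* The last inequality is Lemma 2 with $E=V$. For the first, the hypothesis makes $V$ free, so Lemma 5 applies to $\rho P_V$. For all $\boldsymbol x\in\mathcal K$ and $\boldsymbol u\in T_{\boldsymbol x}$, one has $\operatorname{dist}(\boldsymbol x+\boldsymbol\xi,\mathcal K)\ge\langle\boldsymbol u,\boldsymbol\xi\rangle$. Hence $\rho\,w(T_{\boldsymbol x})\lesssim L^2B^*$ for every $\boldsymbol x$. Lemma 10 completes the proof. ∎

Theorem 4 complements the bound of [21], which makes the bias negligible at tables whose counts are all large. As soon as one such table is feasible, every post-processing has another table at which its bias is nearly the full noise level.

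Three examples, all with $\lambda=1$, show why the general answer takes the form of Theorem 1.

**Example 1 (Projection can be far from optimal).** This example adapts an idea from [4, 20]. Take non-negative variables $t,t'$ and $w_j,w'_j$ for $j\le p$, subject to

$$t+t'=p^{1/4},\qquad w_j+w'_j=p^{-3/4}\,t.$$

The block $(\boldsymbol w,\boldsymbol w')$ always has norm at most one. Clamping the noisy value of $t$ and completing it to a feasible table gives $B^*\le R^*=O(1)$.

Let $\boldsymbol x$ be the table with $t=0$. The projection minimizes $\|\boldsymbol v-\boldsymbol x\|^2-2\langle\boldsymbol\eta,\boldsymbol v-\boldsymbol x\rangle$. For fixed $t$, the minimum lies in $2t^2-2St+[0,1]$, where

$$S=\eta_t-\eta_{t'}+p^{-3/4}\sum_j\max(\eta_{w_j},\eta_{w'_j}).$$

Each maximum has mean $3/4$, so $S/p^{1/4}\to3/4$ in probability. With probability tending to one, the projected value of $t$ is therefore within one of $S/2$. Since this value is never negative, $B(\Pi)\gtrsim n^{1/4}$ for large $p$.

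**Example 2 (Bias can be far below the minimax error).** Ben-Tal and Nemirovski [3] construct a polytope $\mathcal P\subset\mathbb R^p$, lying between the centered balls of radii $p$ and $p+1$, that is a linear image of a polyhedron with $O(p\log p)$ variables and inequalities. Put this polyhedron in standard form and bound the sum of its variables by a large constant. This gives $\mathcal P=W\mathcal U$, with $\mathcal U=\{\boldsymbol u\ge\boldsymbol 0\mid A'\boldsymbol u=\boldsymbol b'\}$ bounded. Choose $\gamma>0$ with $\gamma\|\boldsymbol u\|_1\le1$ on $\mathcal U$, and let

$$\mathcal K=\{(W\boldsymbol u+(p+1)\boldsymbol 1,\ \gamma\boldsymbol u)\mid\boldsymbol u\in\mathcal U\}.$$

Project the first noisy block onto the inner ball, and complete it to a feasible table. For a true point $\boldsymbol z\in\mathcal P$ and first-block noise $\boldsymbol\eta$, the bias is at most

$$2+\mathbb E(\|\boldsymbol z+\boldsymbol\eta\|-p)_+\le2+\frac{\mathbb E(\|\boldsymbol z+\boldsymbol\eta\|^2-p^2)_+}{2p}=O(1).$$

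However, $\mathcal P$ contains $\{0,1\}^p$, and tables over adjacent vertices of this cube are within $l_1$-distance $3$. Assouad's lemma [2] gives $R^*\gtrsim\sqrt p\gtrsim\sqrt{n/\log n}$.

**Example 3 (Theorem 4 needs a logarithmic loss).** For $d\ge2$, let $\boldsymbol a_1,\dots,\boldsymbol a_n$ be a $d^{-1/2}$-net of the unit sphere in $\mathbb R^d$ that is closed under signed permutations, with $\log n\lesssim d\log d$. The polytope $\{\boldsymbol z\mid\langle\boldsymbol a_i,\boldsymbol z\rangle\le r\text{ for all }i\}$ lies in the ball of radius $r(1+1/d)$. Its scaled slacks $v_i=\sqrt{d/n}\,(r-\langle\boldsymbol a_i,\boldsymbol z\rangle)$ embed it isometrically as a feasible region. For $r=d^2+\sqrt n$, this region satisfies the hypothesis of Theorem 4.

In these coordinates, $P_V\boldsymbol\eta$ is a centered vector $\boldsymbol\xi$ with covariance $2I_d$. Radial shrinking repairs $\boldsymbol z+\boldsymbol\xi$ at a cost of at most twice its largest violation. A constraint with $r-\langle\boldsymbol a_i,\boldsymbol z\rangle\le r/d$ has its normal within $2/\sqrt d$ of $\boldsymbol z/\|\boldsymbol z\|$. It is thus violated by at most $|\langle\boldsymbol z/\|\boldsymbol z\|,\boldsymbol\xi\rangle|+2\|\boldsymbol\xi\|/\sqrt d$. Any other constraint is violated by at most $(\|\boldsymbol\xi\|-d)_+$. Hence $B^*\le\operatorname{Rep}(V)=O(1)$, although $d\gtrsim\log n/\log\log n$.

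**Gaussian noise.** Theorems 1–4 also hold for $N(0,\lambda^2)$ noise, with four changes to the proofs. In Lemma 3, $\boldsymbol\eta$ replaces $\operatorname{sign}\boldsymbol\eta$. Corollary 1 uses $j=\lceil\rho^{-2}\rceil$. In Lemma 1, one raises the variance to $\sigma^2/r$ and adds independent Gaussian residuals. In Lemma 8, one takes $\boldsymbol\zeta\sim N(\boldsymbol 0,(1-\sigma^2)I)$; the channel from $\boldsymbol\omega$ to $\boldsymbol\eta$ then contracts relative entropy by $\sigma^2$, by the Gaussian logarithmic Sobolev inequality.

## 8 Conclusion

This paper determined, up to polylogarithmic factors, how much bias linear and non-negativity constraints force on any post-processing. The least bias is the repair cost along a largest free subspace plus the minimax error off that subspace. One split operator attains it while remaining near-minimax in mean squared error. When the constraints admit a table with no small counts, the usual projection is already near-optimal, and its worst-case bias is a cost of feasibility itself. An agency that needs much less bias must then relax the constraints, publish fewer counts, or change the measurements.

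The results concern real-valued tables and worst-case Euclidean bias. The powers of $\ell$ have not been optimized, and no polynomial-time implementation of the general split operator is claimed.
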